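# Uniqueness Thresholds for Canonical Tensor Decompositions with Random Linear Dependencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a CONFAC decomposition, three fixed constraint matrices assign columns of the component matrices to $R$ rank-1 terms. We ask how many terms a typical assignment needs in order to be unique. Let the real or complex component matrices have $n$ linearly independent columns each. Let the constraint matrices be uniformly random of full row rank, with $R>n$ and $n\to\infty$. We prove that uniqueness has a sharp threshold at $R=n(\frac12\log n+\log\log n)$, with no upper limit on $R$. The uniqueness condition of Stegeman and Lam starts to hold at $n(\log n+\log\log n)$ terms, and that of Stegeman and de Almeida at about $17.27\,n\log n$ terms. Both cease to hold at order $n^2\log n$. The constant there is $1/2$ in the complex case, and lies between $1/2$ and $2/3$ in the real case.

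**Key words.** CONFAC, PARALIND, tensor decomposition, uniqueness, sharp threshold, sparse random matrices

**AMS subject classifications.** 15A69, 15B52, 60C05

## 1. Introduction

The Candecomp/Parafac (CP) decomposition writes a three-way array as a sum of $R$ outer products $\mathbf a_t\circ\mathbf b_t\circ\mathbf c_t$. Kruskal's theorem [14] guarantees its uniqueness when the vectors in each mode are sufficiently independent. In some applications, however, the vectors obey known linear relations. The PARALIND decomposition of Bro et al. [4] describes these by fixed constraint matrices $\Psi,\Phi,\Omega$. It is the CP decomposition with factors $(\tilde{\mathbf A}\Psi,\tilde{\mathbf B}\Phi,\tilde{\mathbf C}\Omega)$. If all columns of the constraint matrices are taken from an identity matrix, one obtains the CONFAC decomposition of de Almeida, Favier, and Mota [2]. See [11] for a survey.

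We assume that $\tilde{\mathbf A},\tilde{\mathbf B},\tilde{\mathbf C}$ are real or complex, with $n$ linearly independent columns each, and that the $n\times R$ constraint matrices have full row rank. Term $t$ of a CONFAC decomposition is then specified by a triple $(i_t,j_t,k_t)\in[n]^3$, and every index occurs in every mode. The decomposition and its core array are

$$
\underline{\mathbf X}=\sum_{t=1}^R\tilde{\mathbf a}_{i_t}\circ\tilde{\mathbf b}_{j_t}\circ\tilde{\mathbf c}_{k_t},
\qquad
\underline{\mathbf G}=\sum_{t=1}^R\mathbf e_{i_t}\circ\mathbf e_{j_t}\circ\mathbf e_{k_t}.
\tag{1.1}
$$

**Definition 1.1.** *The matrix $\tilde{\mathbf A}$ is unique if, in every decomposition of $\underline{\mathbf X}$ with the same constraint matrices, the first component matrix equals $\tilde{\mathbf A}$ up to permutation and nonzero scaling of columns. The other two modes are treated likewise.*

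Stegeman and de Almeida [19] gave a sufficient condition for uniqueness, which we call (SA). It concerns the ranks of linear combinations of core slices. Stegeman and Lam [20] replaced it by a more precise condition, which we call (SL). Their examples show that (SL) can succeed where (SA) fails, and that a decomposition can be unique although both fail.

We ask which of these situations is typical. For uniformly random constraint matrices and $R>n$, the answer is as follows, to leading order and with probability tending to one.

| Property | Starts to hold at | Ceases to hold at |
|---|---|---|
| Uniqueness in all modes | $\frac12 n\log n$ | never |
| Condition (SL) | $n\log n$ | order $n^2\log n$ |
| Condition (SA) | $\frac{2}{2-e\log2}\,n\log n$ | order $n^2\log n$ |

Thus the refinement in [20] lowers the required number of terms by a factor of about $17.27$, and leaves a factor of $2$. Reaching the true threshold requires a new uniqueness condition, Theorem 2.2.

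Uniqueness results for CP do not answer this question. For $R>n$, each constraint matrix has a repeated column, so the conditions of Guo et al. [12], as stated in [20, Theorem 2.5], never hold. The later criteria of Domanov and De Lathauwer [8] and Lovitz and Petrov [16] concern decompositions of minimal length, which (1.1) need not be.

Uniqueness can also be read as a statement about the linear symmetries of $\underline{\mathbf G}$. Our result is then a counterpart of the asymmetry theorems for random graphs of Erdős and Rényi [10] and Wright [21]. Symmetries have been studied for generic complex tensors [18], for uniformly random matrix spaces over finite fields [15], and, through isomorphism testing, for random tensors under orthogonal and unitary transformations [5]. Our cores are integer arrays with as few as $O(n\log n)$ nonzero entries, and all nonsingular complex transformations are allowed. We know of no earlier threshold result in this setting.

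The rank of a single sparse random matrix is well understood; see Costello and Vu [7] and Coja-Oghlan et al. [6]. Here we must control all linear combinations of $n$ such matrices, including those whose coefficients depend on the matrices.

Section 2 contains the deterministic conditions and section 3 the threshold theorems. Examples and a discussion follow in sections 4 and 5. The probabilistic arguments are collected in three appendices.

## 2. Uniqueness conditions for CONFAC

We first recall the conditions of [19, 20]. We then consider columns that occur in one term only, since these determine the threshold.

### 2.1. Conditions based on slice ranks

Let $\mathbf H_1,\dots,\mathbf H_n$ be the mode-1 slices of the core, and put

$$
N_i=\operatorname{rank}\mathbf H_i,\qquad
\mathbf M(\mathbf d)=\sum_i d_i\mathbf H_i=\Phi\operatorname{diag}(\Psi^T\mathbf d)\,\Omega^T .
$$

Let $w(\mathbf d)$ be the size of the support of $\mathbf d$. The core is *concise* if its slices are linearly independent in each mode. Each of the following conditions implies uniqueness of $\tilde{\mathbf A}$ [20, Theorems 2.2 and 2.3]. The vectors range over the field of the decomposition.

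**(SA)** Every nonzero $\mathbf d$ with $\operatorname{rank}\mathbf M(\mathbf d)\le\max_jN_j$ has $w(\mathbf d)=1$, and the $\mathbf H_i$ are linearly independent.

**(SL)** The core is concise, and every basis $\mathbf d_1,\dots,\mathbf d_n$ with $\operatorname{rank}\mathbf M(\mathbf d_j)=N_j$ for all $j$ has $w(\mathbf d_j)=1$ for all $j$.

We call $\mathbf d$ a *witness* if $w(\mathbf d)\ge2$ and $\operatorname{rank}\mathbf M(\mathbf d)=N_j$ for some $j$ with $d_j\ne0$. A witness violates (SA). It also violates (SL), because it can replace $\mathbf e_j$ in the standard basis.

For a concise core, every alternative decomposition has component matrices $\tilde{\mathbf A}\mathbf A,\tilde{\mathbf B}\mathbf B,\tilde{\mathbf C}\mathbf C$ with $\mathbf A,\mathbf B,\mathbf C$ nonsingular [20, Proposition 2.4]. These satisfy

$$
\sum_t\mathbf a_{i_t}\circ\mathbf b_{j_t}\circ\mathbf c_{k_t}=\underline{\mathbf G},
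\tag{2.1}
$$

or equivalently

$$
\mathbf M(\mathbf d)=\mathbf B\,\mathbf M(\mathbf A^T\mathbf d)\,\mathbf C^T\quad\text{for all }\mathbf d.
\tag{2.2}
$$

We call such a triple a *symmetry*. Equation (2.2) applies to general PARALIND cores as well. It shows that the columns $\mathbf d_j$ of $\mathbf A^{-T}$ satisfy $\operatorname{rank}\mathbf M(\mathbf d_j)=N_j$.

### 2.2. Conditions involving private columns

The *degree* of an index in a given mode is the number of terms that use it. An index is *private* if its degree is one, and *shared* otherwise.

**Proposition 2.1.** *Suppose that $t\ne t'$, that $i_t=i_{t'}$, and that $j_t$ and $k_{t'}$ are private. Then neither $\tilde{\mathbf B}$ nor $\tilde{\mathbf C}$ is unique.*

*Proof.* Add $\tilde{\mathbf b}_{j_{t'}}$ to $\tilde{\mathbf b}_{j_t}$, and subtract $\tilde{\mathbf c}_{k_t}$ from $\tilde{\mathbf c}_{k_{t'}}$. Only terms $t$ and $t'$ change, and the changes cancel. $\square$

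If $i_t$ is private, its *line* is the set $\{(i,j_t,k_t):i\in[n]\}$. Lines in the other modes are defined in the same way.

**Theorem 2.2.** *The core is concise and all three component matrices are unique if the following conditions hold.*

*(a) Every shared index $j$ has $N_j\ge2$. For every $\mathbf d\in\mathbb C^n$ and every $j$ in its support, $\operatorname{rank}\mathbf M(\mathbf d)\ge N_j$. This inequality is strict if the support contains a shared index other than $j$. The same holds in modes 2 and 3.*

*(b) The lines of all private indices, in all modes, are pairwise disjoint, and each contains the triple of only one term.*

*If (a) holds and there are no private indices, then (SL) holds.*

*Proof.* Conciseness follows from (a), since $N_j\ge1$. Let $\mathbf d_1,\dots,\mathbf d_n$ be a basis with $\operatorname{rank}\mathbf M(\mathbf d_j)=N_j$. A nonzero term of its determinant gives a permutation $\sigma_1$ with $\sigma_1(j)\in\operatorname{supp}\mathbf d_j$. By (a), $N_j\ge N_{\sigma_1(j)}$. Summing over $j$ shows that equality holds throughout.

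Hence $\sigma_1$ permutes the shared indices, and the support of $\mathbf d_j$ contains no shared index other than possibly $\sigma_1(j)$. This proves the last assertion.

Now take a symmetry, and apply this to the columns of $\mathbf A^{-T}$. For shared $j$, row $\sigma_1(j)$ of $\mathbf A^{-T}$ has its only nonzero entry in column $j$. Thus $\mathbf a_j$ is a multiple of $\mathbf e_{\sigma_1(j)}$. The same holds in modes 2 and 3, with permutations $\sigma_2,\sigma_3$.

Let $i$ be private, with triple $(i,j,k)$. By (b), $j$ and $k$ are shared. Consider the fiber $(\cdot,\sigma_2(j),\sigma_3(k))$ of (2.1). Term $t$ on the left can contribute only if $j_t$ equals $j$ or is private, and $k_t$ equals $k$ or is private. By (b), this leaves only the term $(i,j,k)$. So $\mathbf a_i$ is proportional to this fiber of $\underline{\mathbf G}$.

The shared columns of $\mathbf A$ span the shared coordinates, and $\mathbf A$ is nonsingular. Therefore $\mathbf a_i$ is nonzero at some private index $i'$. The fiber is then the line of $i'$, which has only one nonzero entry. Thus every column of $\mathbf A$ has one nonzero entry. The same argument applies to $\mathbf B$ and $\mathbf C$. $\square$

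Returning to (2.1) after the rank information is exhausted is an idea taken from [20, Example 2].

## 3. Thresholds for random constraint matrices

Let $R=R(n)>n$. Choose $\Psi,\Phi,\Omega$ independently and uniformly among the $n\times R$ matrices of full row rank with columns from $\mathbf I_n$. We write *whp* for "with probability tending to one as $n\to\infty$." Logarithms are natural. The conclusions hold simultaneously for all component matrices of full column rank, and over both fields unless one is specified.

**Theorem 3.1.** *Write $R=n(\frac12\log n+\log\log n+c_n)$.*

*(i) If $c_n\to-\infty$, then whp none of $\tilde{\mathbf A},\tilde{\mathbf B},\tilde{\mathbf C}$ is unique.*

*(ii) If $c_n\to+\infty$, then whp all three are unique.*

**Theorem 3.2.** *Fix $0<\varepsilon<1/4$. Put $c_*=2/(2-e\log2)$, and write $R=n(\log n+\log\log n+c_n')$.*

*(i) Condition (SL) fails whp if $c_n'\to-\infty$. It holds whp if $c_n'\to+\infty$ and $R\le(\frac12-\varepsilon)n^2\log n$.*

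*(ii) Condition (SA) fails whp if $R\le(c_*-\varepsilon)n\log n$. It holds whp if $(c_*+\varepsilon)n\log n\le R\le(\frac12-\varepsilon)n^2\log n$.*

*(iii) Both conditions fail whp over $\mathbb C$ if $R\ge(\frac12+\varepsilon)n^2\log n$, and over $\mathbb R$ if $R\ge(\frac23+\varepsilon)n^2\log n$.*

By part (iii), these conditions cannot prove Theorem 3.1 for large $R$. For that range we use the following result, in which only some of the terms need be random.

**Theorem 3.3.** *Take arbitrary PARALIND constraint matrices with $n$ rows each. Append $R\ge150n^2$ terms whose triples are independent and uniform in $[n]^3$. If $n$ exceeds an absolute constant, then with probability at least $1-e^{-n}$ the resulting core is concise and all its symmetries are diagonal. Component matrices of full column rank are then unique up to scaling.*

*Proof of Theorems 3.1–3.3.* By passing to subsequences, we may treat ranges of $R$ separately. We use this principle in the appendices too.

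Appendix A covers $R\le n\log^2n$. Appendix B shows that (SA) and (SL) hold whp in all modes for $n\log^2n\le R\le(\frac12-\varepsilon)n^2\log n$. Appendix C proves Theorems 3.3 and 3.2(iii). For $R\ge150n^2$, independent uniform triples use every index whp. Hence Theorem 3.3, applied with no initial terms, completes Theorem 3.1. $\square$

## 4. Examples of the obstructions

Two small decompositions show what happens below the first two thresholds.

*Example 1.* Let $n=2$, with triples $(1,1,1),(1,2,2),(2,2,1)$. The first two terms share $\tilde{\mathbf a}_1$, while $\tilde{\mathbf b}_1$ and $\tilde{\mathbf c}_2$ are private. Replacing these by $\tilde{\mathbf b}_1+\tilde{\mathbf b}_2$ and $\tilde{\mathbf c}_2-\tilde{\mathbf c}_1$ gives an alternative decomposition. In the random model, such pairs of terms disappear when the number of private indices falls below order $\sqrt n$. This accounts for the factor $\frac12$ in Theorem 3.1.

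*Example 2.* The triples $(1,1,1),(2,2,2),(3,3,3),(1,2,3)$ give a unique decomposition [20, Example 2]. Index 2 is private in mode 1, and its slice lies in a row already used by $\mathbf H_1$. Hence $\operatorname{rank}(\mathbf H_1+\mathbf H_2)=2=N_1$, and $\mathbf e_1+\mathbf e_2$ is a witness. Between the thresholds of Theorems 3.1 and 3.2(i), almost every decomposition behaves like this: it is unique, yet it has a witness of this form.

## 5. Discussion

The three lower thresholds have different causes. Uniqueness begins when private indices of different modes stop interacting. Condition (SL) begins when private indices disappear. Condition (SA) must wait until the two smallest degrees together exceed the largest.

The upper limit is a limitation of the rank conditions alone. Once the corank of a slice is well below $\sqrt n$, there are nearby complex combinations of slices with the same rank, although these do not come from alternative decompositions.

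Our results are asymptotic and assume equally many columns in the three modes. We have not determined whether the real versions of (SA) and (SL) hold for $R/(n^2\log n)$ between $1/2$ and $2/3$. This gap does not affect Theorem 3.1.

## Appendix A: Proofs for $R\le n\log^2n$

Put $\mu=R/n$ and $\ell=Re^{-\mu}$. The function $\mu^2e^{-2\mu}$ decreases for $\mu\ge1$. It follows that $\ell^2/n\to\infty$ if $c_n\to-\infty$, and $\ell^2/n\to0$ if $c_n\to+\infty$.

**Lemma A.1.** *The following hold whp in each mode.*

*(i) All degrees are at most $10\max(\mu,\log n)$.*

*(ii) If $\ell\ge\sqrt n$, at least $\ell/2$ indices are private.*

*(iii) If $\mu\ge\frac12\log n$, at most $n^{0.6}$ indices have degree at most 3, and at most $2\ell+n^{0.1}$ are private.*

*(iv) There is a private index if $c_n'\to-\infty$, and none if $c_n'\to+\infty$.*

*(v) If $\frac12\log n\le\mu\le(c_*-\varepsilon)\log n$, the largest degree exceeds the sum of the two smallest by at least a positive constant times $\mu$. If $\mu\ge(c_*+\varepsilon)\log n$, it falls short of that sum by at least a positive constant times $\mu$.*

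*Proof.* Take $n$ independent Poisson($\lambda$) variables, each conditioned to be positive, and let $\Sigma$ be their sum. Given $\Sigma=R$, they are distributed as the degrees.

The law of $\Sigma$ is log-concave. Choose $\lambda$ with $P(\Sigma=R)=P(\Sigma=R-1)$, so that $R$ is a mode. The variance of $\Sigma$ is at most its mean $E=n\lambda/(1-e^{-\lambda})$. Chebyshev's inequality gives first $1/P(\Sigma=R)=O(\sqrt E)$, and then $|R-E|=O(E^{3/4})$. Thus conditioning multiplies probabilities by at most $O(\sqrt R)$, and

$$
\lambda/(1-e^{-\lambda})=\mu+o(1).
$$

In particular $\lambda\le\mu+o(1)$, with $\lambda=\mu+o(1)$ if $\mu\to\infty$. Before conditioning, the number of private indices is binomial with mean $(1+o(1))Re^{-\lambda}$. In (iii), the expected number of degrees at most 3 is at most $n^{1/2+o(1)}$. Chernoff bounds now give (i)–(iii), with failure probability $O(n^{-2})$ before conditioning.

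If $\mu\le\log n$, then $\ell\ge\log n$, so the probability of having no private index is at most $O(\sqrt R)\,n^{-1+o(1)}=o(1)$. If $\mu\ge\log n$, a uniform map $[R]\to[n]$ is onto with probability bounded away from zero. Statements that hold whp for such maps therefore transfer to our model. Part (iv) follows from the theorem of Erdős and Rényi [9] that collecting every coupon twice takes $n(\log n+\log\log n+O_P(1))$ draws.

For (v), put $f(x)=x\log x-x+1$, so that $f(e/4)=f(e/2)=1/c_*$. In the first case, choose $x_1<e/4$ and $x_2>e/2$ with $(c_*-\varepsilon)f(x_i)<1$. The tails below $x_1\mu$ and above $x_2\mu$ have probabilities $\exp(-(f(x_i)+o(1))\mu)$. The expected number of indices in each tail is at least a positive power of $n$, and Chernoff bounds apply as before.

In the second case, choose $e/4<x_1<1<x_2<e/2$ with $(c_*+\varepsilon)f(x_i)>1$. A union bound for uniform maps puts all degrees between $x_1\mu$ and $x_2\mu$. $\square$

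### A.1. Nonuniqueness

Suppose $c_n\to-\infty$, and condition on $\Psi$. Let $P_2$ and $P_3$ be the sets of terms with a private index in modes 2 and 3. These sets are independent, and uniform given their sizes.

If $\mu\to1$, each has size at least $2n-R=(1-o(1))R$. Any fixed pair of terms with the same first index then satisfies Proposition 2.1 whp.

If $\mu-1$ is bounded away from zero, put $g=\max(1,\lfloor\mu/4\rfloor)\ge\mu/8$. Form disjoint groups of $2g$ terms with a common first index. There are at least $(R-(2g-1)n)/(2g)\ge cn$ groups, for a constant $c>0$.

By Lemma A.1(ii), we can couple $P_2,P_3$ so that whp they contain independent binomial subsets of $[R]$ with inclusion probability $p=\ell/(4R)$. Call a group successful if its first half meets the first subset and its second half meets the second. The groups succeed independently, each with probability at least $\min(1,gp)^2/4$. Since $gp\ge\ell/(32n)$ and $\ell^2/n\to\infty$, some group succeeds whp.

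Proposition 2.1 and symmetry between the modes prove Theorem 3.1(i). Conditions (SA) and (SL) must then fail as well.

### A.2. Ranks of combinations of slices

We may now assume $\mu\ge\frac12\log n$. Condition on $\Psi$ and on all degrees, assumed to satisfy Lemma A.1. The sequences $(j_t)$ and $(k_t)$ are then independent uniform arrangements. All degrees are at most $\Delta=\log^3n$.

Let $m_i$ be the degree of $i$ in mode 1. For a set $T$ of $s$ indices, put $m=\sum_{i\in T}m_i$. Let $h$ count the indices in $T$ of degree at least 4. Define $\kappa$ so that the $m$ terms with $i_t\in T$ occupy $2m-\kappa$ rows and columns in total. Sylvester's rank inequality gives

$$
\operatorname{rank}\mathbf M(\mathbf d)\ge m-\kappa\qquad\text{whenever }\operatorname{supp}\mathbf d=T.
\tag{A.1}
$$

Suppose $s\le5\Delta^3$. Reveal the rows and columns of these terms successively. Each repeats an earlier one with conditional probability at most $m\Delta/(R-m)$. Hence, for positive integers $x$,

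$$
P(\kappa\ge x)\le\big(2m^2\Delta/(R-m)\big)^x\le n^{-0.9x}.
$$

There are at most $n^{0.6s+0.4h}$ sets with given $s,h$. By a union bound, whp all nonempty sets with $s\le5\Delta^3$ satisfy

$$
\kappa\le s+h-1,\qquad\text{and}\qquad\kappa\le s-1\ \text{ if }h=1<s.
\tag{A.2}
$$

We verify Theorem 2.2(a), using $N_i\le m_i$.

- If $s=1$, then $N_i=m_i$ for $m_i\le3$, and $N_i\ge m_i-1$ otherwise. So shared indices have $N_i\ge2$.
- If $s\ge2$ and $h\le1$, the rank is at least $1+\sum_{i\in T}(m_i-1)$. This is at least $m_j$ for each $j\in T$, and is larger if another index in $T$ is shared.
- If $h\ge2$, the rank is at least $1+\sum_{m_i\le3}(m_i-1)+\sum_{m_i\ge4}(m_i-2)$, with sums over $T$. This exceeds $m_j$ for each $j\in T$.

Now suppose $s>5\Delta^3$. The expected number of pairs of terms agreeing in both $j$ and $k$ is at most $\Delta^2$. So whp there are at most $\Delta^3$ such pairs. Then $\mathbf M(\mathbf d)$ has at least $3\Delta^3$ nonzero entries, with at most $\Delta$ in each row or column. It therefore has at least $3\Delta^2$ nonzero rows. A basis chosen from its columns must meet all these rows, so its rank is at least $3\Delta>\max_jN_j$.

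By symmetry, Theorem 2.2(a) holds whp in all modes.

### A.3. Completion of the proofs

Suppose $c_n\to+\infty$. We check Theorem 2.2(b), conditioning only on the degrees. If $\mu\ge2\log n$, there are no private indices. Otherwise each mode has at most $L=o(\sqrt n)$ of them, and all degrees are at most $20\log n$.

Lines in modes 1 and 2 meet only if there are terms $t,t'$, possibly equal, with $k_t=k_{t'}$ and with $i_t,j_{t'}$ private. The expected number of such pairs is at most $20R\log n\,(L/R)^2=o(1)$. The other pairs of modes are similar. The probability that some line contains a second term is $O(LR(\Delta/R)^2)=o(1)$. This also excludes coinciding lines in one mode. Theorem 2.2 now gives Theorem 3.1(ii) in the present range.

If $c_n'\to+\infty$, Lemma A.1(iv) and Theorem 2.2 give (SL). If $c_n'\to-\infty$, take the first private index $i$ in mode 1, with triple $(i,j,k)$. Whp $j$ is shared, so there is a term $(i',j,k')$ with $i'\ne i$. By (A.2), this is the only repeated row or column for $T=\{i,i'\}$. Thus $\mathbf H_{i'}$ and $\mathbf H_i+\mathbf H_{i'}$ both have rank $m_{i'}$, and $\mathbf e_i+\mathbf e_{i'}$ is a witness.

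Finally consider (SA). In the first case of Lemma A.1(v), the sum of the two slices of smallest degree has rank less than $\max_jm_j-1\le\max_jN_j$. So (SA) fails. In the second case, (A.1) and (A.2) give rank at least $1+\sum_{i\in T}(m_i-2)>\max_jm_j$ for $2\le s\le5\Delta^3$. Larger supports were treated above, so (SA) holds. $\square$

## Appendix B: Proofs for the intermediate range

**Proposition B.1.** *If $n\log^2n\le R\le(\frac12-\varepsilon)n^2\log n$, then whp*

$$
\operatorname{rank}\mathbf M(\mathbf d)>\max_jN_j\qquad\text{for all }\mathbf d\in\mathbb C^n\text{ with }w(\mathbf d)\ge2.
$$

Applied in all modes, this gives conciseness, (SA), and (SL).

Put $\delta=R/n^2$. We work in the *Poisson model*, in which the core entries are independent Poisson($\delta/n$) variables. Conditioning on a total of $R$ terms costs a factor $O(\sqrt R)$, and every index is then used whp. A failure probability of $O(n^{-2})$ therefore suffices.

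### B.1. Three lemmas

The first lemma replaces a union bound over infinitely many coefficient vectors. It is a probabilistic form of the degree argument of Heintz and Schnorr [13]. Counts of zero patterns serve a related purpose in [1].

**Lemma B.2.** *Let $Z_1,\dots,Z_L$ be independent, discretely distributed algebraic subsets of $\mathbb C^s$, each defined by polynomials of degree at most $D$, where $D\ge1$. Let $Y\subseteq\mathbb C^s$, and suppose $P(\mathbf y\in Z_t)\le\rho$ for all $\mathbf y\in Y$ and all $t$. Then, for $0<\eta\le1$,*

$$
P(Y\cap Z_1\cap\dots\cap Z_L\ne\emptyset)\le(D/\eta)^s(\rho+\eta)^L.
$$

*Proof.* Give an irreducible variety $V$ the weight $\deg V\,(D/\eta)^{\dim V}$. Let $W_t$ be the total weight of those components of $Z_1\cap\dots\cap Z_t$ that meet $Y$. Then $W_0\le(D/\eta)^s$.

Let $V$ be counted in $W_{t-1}$. Applying Bézout's inequality to one polynomial at a time gives

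$$
\sum_{V'}\deg V'\,D^{\dim V'}\le\deg V\,D^{\dim V},
$$

where $V'$ runs over the components of $V\cap Z_t$. Since $V$ meets $Y$, the conditional probability that $V\subseteq Z_t$ is at most $\rho$. Otherwise every $V'$ has smaller dimension, and their total weight is at most $\eta$ times that of $V$. Thus $EW_t\le(\rho+\eta)EW_{t-1}$. The event in question implies $W_L\ge1$. $\square$

From now on, $T$ denotes a support of size $s$, and only terms with first index in $T$ are counted.

**Lemma B.3.** *For $\delta\le n/4$ and $0\le r<n$, the probability that $\operatorname{rank}\mathbf M(\mathbf d)=r$ for some $\mathbf d$ with support $T$ is at most*

$$
e\binom nr^2(5n)^s\exp\big(-(n-r)^2\min(1,s\delta/n)/17\big).
$$

*Proof.* Put $x=\min(1,s\delta/n)$. Choose a subset of $T$ whose slices have total intensity $x'\in[x/4,1/2]$ in each cell. For fixed $\mathbf d$, their contribution to a cell is zero with probability at least $e^{-x'}$, and nonzero with probability at least $x'e^{-x'}$. So an entry of $\mathbf M(\mathbf d)$ takes any prescribed value with probability at most $1-x'e^{-x'}\le e^{-x/8}$.

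Choose $r$ pivot rows and columns, and condition on all terms in them. Let $Y$ consist of the vectors with support $T$ for which the pivot block is nonsingular. Rank $r$ requires $(n-r)^2$ bordered minors to vanish. These have degree at most $n$, and for $\mathbf d\in Y$ each prescribes one remaining entry.

Group the remaining cells into blocks of $\lceil16/x\rceil\le17/x$ cells. Apply Lemma B.2 to the blocks, with $\rho=e^{-2}$ and $\eta=1/5$. The bound follows because $\rho+\eta<e^{-1}$. $\square$

For a set $S$ of columns, let $\mathbf M_S$ be the corresponding submatrix, and let $\operatorname{nul}\mathbf M_S$ be the dimension of its kernel. Call $K\subseteq\mathbb C^S$ *$b$-spread* if no coordinate functional vanishes on $K$, and no more than $b$ of them coincide on $K$.

**Lemma B.4.** *(i) Let $\gamma>0$, and let $S$ maximize $\operatorname{nul}\mathbf M_S-\gamma|S|$. Then $\operatorname{nul}\mathbf M_S\ge\operatorname{nul}\mathbf M-\gamma n$, and $\ker\mathbf M_S$ is $(1/\gamma)$-spread.*

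*(ii) Fix $\mathbf d$ with support $T$ and a $b$-spread subspace $K\subseteq\mathbb C^S$. Given that a specified row of $\mathbf M(\mathbf d)$ contains a term in the columns $S$, it annihilates $K$ with probability at most $b/|S|$.*

*Proof.* For (i), first compare $S$ with $[n]$. Next, deleting a vanishing coordinate preserves the nullity, and deleting a class of coinciding coordinates lowers it by at most one. Maximality gives the claim.

For (ii), condition on the number of these terms, on their first indices, and on all their columns but one. The remaining column is uniform in $S$. Annihilation prescribes its coordinate functional on $K$. $\square$

We combine these lemmas as follows. Fix a set $P$ of rows and condition on their terms. For each other row, let $Z_j$ be the set of $\mathbf d$ for which that row and the rows $P$ have rank at most $|P|$ on the columns under consideration. The sets $Z_j$ are independent and are defined in degree at most $n$. When the rows $P$ are independent, $\mathbf d\in Z_j$ means that row $j$ annihilates their kernel. We call the resulting application of Lemma B.2 the *row argument*.

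### B.2. Proof of Proposition B.1

**Case 1: $\delta\to0$.** Here $\mu=\delta n\ge\log^2n$. Except with probability $O(n^{-2})$, all degrees lie between $0.99\mu$ and $1.01\mu$.

Let $2\le s\le\delta^{-1/2}$, and define $m,\kappa$ as in (A.1). Given such degrees, $m/n\to0$ and

$$
P(\kappa\ge m/10)\le2^{2m}(m/n)^{m/10}\le e^{-m}.
$$

The sum over all these supports is $O(n^{-2})$. By (A.1), the corresponding ranks exceed $1.7\mu$.

For $s>\delta^{-1/2}$, sum Lemma B.3 over $r\le2\mu$ and over supports of size $s$. The last factor is at most $\exp(-\min(n^2,s\mu)/20)$. The other factors contribute at most

$$
e(5n^2)^s\min\{4^n,(e/(2\delta))^{4\mu}\}=\exp\big(o(\min(n^2,s\mu))\big).
$$

So these ranks exceed $2\mu$, except with probability $O(n^{-2})$. This settles Case 1.

In the remaining cases put

$$
z=\tfrac12ne^{-\delta}\ge\tfrac12n^{1/2+\varepsilon}.
$$

Except with probability $2ne^{-z/4}$, every slice has at least $z$ zero rows and at least $z$ zero columns. In particular, $\max_jN_j\le n-z$.

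**Case 2: $\delta$ has a positive finite limit.** By Lemma B.3, the probability of nullity at least $z$ for some support of size $s$ is at most $e4^n(5n^2)^se^{-csn}$, with $c>0$ constant. This handles all $s$ above a constant $s_0$.

Let $2\le s\le s_0$. Let $\nu(T)$ be the largest number of cells occupied by terms, no two in the same row or column. Then $N_j\le\nu(\{j\})$. Changing one row changes $\nu$ by at most one. By the bounded differences inequality, all $\nu(\{j\})$ lie within $n^{2/3}$ of their common mean, except with probability $O(n^{-2})$.

For $i\ne i'$, restrict $\mathbf H_{i'}$ to the zero rows and zero columns of $\mathbf H_i$. The expected number of occupied cells that are alone in their row and column is at least a constant times $n$. The same concentration inequality therefore gives a constant $c'>0$ such that, except with probability $O(n^{-2})$,

$$
\nu(T)\ge\max_jN_j+c'n\qquad\text{for all }|T|\ge2.
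\tag{B.1}
$$

Put $\gamma=c'/4$. It suffices to show that $\operatorname{rank}\mathbf M(\mathbf d)\ge\nu(T)-2\gamma n$. For a single matrix, this relation between rank and matchings is known [6]. We need it simultaneously for all $\mathbf d$.

The inequality is trivial if $\mathbf M=\mathbf M(\mathbf d)$ has nullity at most $2\gamma n$. Otherwise take $S$ from Lemma B.4(i), so that $|S|\ge\gamma n$. Let $P$ index a row basis of $\mathbf M_S$.

Suppose that $\lceil\gamma n\rceil$ further rows contain a term in the columns $S$. There are at most $8^n$ choices of $S$, $P$, and these rows. Apply the row argument to these rows, replacing $Z_j$ by the empty set if row $j$ has no term in $S$. Let $Y$ consist of the vectors with support $T$ for which the rows $P$ are independent on $S$ and have a $(1/\gamma)$-spread kernel. With $\rho=1/(\gamma^2n)$ and $\eta=1/n$, the total probability is at most

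$$
8^nn^{2s}\big(2/(\gamma^2n)\big)^{\gamma n}.
$$

This is negligible, even after summing over $T$.

Hence at most $\operatorname{rank}\mathbf M_S+\gamma n$ rows contain a term in $S$. These rows and the columns outside $S$ cover all occupied cells. Thus

$$
\nu(T)\le n-\operatorname{nul}\mathbf M_S+\gamma n\le\operatorname{rank}\mathbf M+2\gamma n.
$$

Together with (B.1), this settles Case 2.

**Case 3: $\delta\to\infty$.** We exclude nullity $u\ge z$. If $s>\sqrt n$, the last factor in Lemma B.3 is at most $\exp(-u^2s/(17n))$. Since $u^2s/n$ exceeds both $u$ and $s$ by a positive power of $n$, a union bound applies.

Let $2\le s\le\sqrt n$, and put $\lambda=s\delta\ge2\delta$. Apply Lemma B.4(i) with $\gamma=z/(2n)$. We obtain a set $S$ of size $r$ whose kernel is $(2n/z)$-spread and has dimension $v$, where $r\ge v\ge z/2$.

*Suppose first that $r>0.9n$.* Use the row argument on all columns, with $|P|=n-u$. Let $Y$ consist of the vectors with support $T$ for which the rows $P$ are independent and their kernel contains a $(2n/z)$-spread subspace on some set of more than $0.9n$ columns. That set may depend on $\mathbf d$, so no union over $S$ is needed.

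Lemma B.4(ii) allows $\rho=e^{-0.9\lambda}+3/z$. With $\eta=1/n$, the probability is at most

$$
\binom nu n^{2s}\big(e^{-1.8\delta}+4/z\big)^u
\le n^{2s}\big(2e^{1-0.8\delta}+4en/z^2\big)^u
\le n^{2s}e^{-z}.
\tag{B.2}
$$

*Suppose next that $r\le0.9n$.* Put $x=\lambda r/n$ and $\theta=n^{-\varepsilon}$. For large $n$ we have $2n/(zr)\le4n/z^2\le\theta$. By Lemma B.4(ii), a row annihilates a fixed $(2n/z)$-spread subspace on $S$ with probability at most

$$
\rho=e^{-x}+\theta(1-e^{-x}).
$$

Choose $S$ and a row basis $P$ of $\mathbf M_S$, with $|P|=r-v$. No coordinate vanishes on the kernel, so every row in $P$ has at least two terms in $S$. This event does not depend on $\mathbf d$, and has probability at most $\min(1,x^2)^{r-v}$.

Apply the row argument on $S$ with $\eta=n^{-2}$. Take $Y$ as in Case 2, with the present $\gamma$. Since $\rho\ge1/n$, the total probability is at most $e\,n^{3s}Q$, where

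$$
Q=\binom nr\binom n{r-v}\min(1,x^2)^{r-v}\rho^{\,n-r}.
$$

We claim that $Q\le e^{-z/2}$ for large $n$. Recall that $z=o(n)$.

- If $x\ge30$, then $\rho\le e^{-29}$, and $Q\le4^ne^{-2.9n}$.
- If $0.1\le x\le30$, then $r=o(n)$ and $\rho\le0.91$. Hence $Q\le e^{-0.09n+o(n)}$.
- If $x\le0.1$, then $\rho\le1-0.94x$ and $r\le0.01n$, so $\rho^{n-r}\le e^{-0.9\lambda r}$. Moreover,
$$
\binom n{r-v}x^{2(r-v)}\le\frac{(\lambda^2r^2/n)^{r-v}}{(r-v)!}\le(r/n)^{r-v}\lambda^{2r}e^r.
$$
Using $\binom nr\le(en/r)^r$ and $n/r\le4e^\delta\le4e^{\lambda/2}$, we obtain
$$
Q\le(n/r)^v\big(e^2\lambda^2e^{-0.9\lambda}\big)^r\le\big(4e^2\lambda^2e^{-0.4\lambda}\big)^r\le e^{-r}.
$$

This proves the claim. Summing these bounds and (B.2) over $T,u,r,v$ gives $n^{O(\sqrt n)}e^{-z/2}=O(n^{-2})$. $\square$

## Appendix C: Proofs of Theorems 3.3 and 3.2(iii)

### C.1. Proof of Theorem 3.3

Condition on all but $150n^2$ of the random terms. At the cost of a factor $O(n)$, we may assume that the core is a fixed array plus independent Poisson($150/n$) entries. Split each row of each slice into 60 blocks of at least $\lfloor n/60\rfloor$ entries. For large $n$, a block takes any prescribed value with probability at most $e^{-2}$.

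By Lemma B.2 with $D=1$ and $\eta=1/5$, a given slice lies in the span of the others with probability at most $5^ne^{-60n}$. This proves conciseness.

Call a square submatrix *off-diagonal* if its row and column index sets are disjoint. Suppose that a symmetry is not diagonal. Let $q\ge1$ be the largest size of a nonsingular off-diagonal submatrix in any of its three matrices. We may assume that this size occurs in $\mathbf A$.

First we show that $\mathbf B$ is a diagonal matrix plus a matrix of rank at most $3q$. Take a largest nonsingular off-diagonal submatrix $\mathbf B_{P,S}$, possibly empty, and form

$$
\mathbf B-\mathbf B_{[n],S}\,\mathbf B_{P,S}^{-1}\,\mathbf B_{P,[n]}.
$$

This matrix vanishes in rows $P$ and columns $S$. By maximality, it also vanishes at $(i,j)$ whenever $i\ne j$ and $i,j\notin P\cup S$. Its remaining off-diagonal entries lie in rows $S$ or columns $P$. This proves the assertion, and the same holds for $\mathbf C$.

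Choose disjoint $q$-sets $T,J$ with $(\mathbf A^T)_{T,J}$ nonsingular. For each $i\in T$, there is a vector $\mathbf u_i$ supported on $J$ such that $\mathbf v_i=\mathbf A^T(\mathbf e_i+\mathbf u_i)$ vanishes on $T$. Equation (2.2) gives

$$
\mathbf H_i=\mathbf B\,\mathbf M(\mathbf v_i)\,\mathbf C^T-\mathbf M(\mathbf u_i),\qquad i\in T.
\tag{C.1}
$$

The right side involves no slice indexed by $T$. Condition on the other slices. Write each of $\mathbf B,\mathbf C$ as a diagonal matrix plus a product of an $n\times3q$ and a $3q\times n$ matrix. Then (C.1) is a system of degree at most 5 in at most

$$
2qn+2(n+6qn)\le16qn
$$

unknowns. For fixed values of the unknowns, it prescribes $60qn$ independent blocks. By Lemma B.2 with $\eta=1/5$, it is solvable with probability at most

$$
25^{16qn}e^{-60qn}\le e^{-8qn}.
$$

Sum over the three modes, all $q\ge1$, and at most $n^q$ sets $T$. Including the conciseness bound and the factor $O(n)$, the result is below $e^{-n}$ for large $n$. $\square$

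### C.2. Proof of Theorem 3.2(iii)

We again use the Poisson model. The events below depend only on the first $(1-\varepsilon/2)n$ slices. The number of terms in the other slices takes any given value with probability $O(R^{-1/2})$. Conditioning on a total of $R$ terms therefore costs only a constant factor.

Let $u=n-N_1$. We first show that, for fixed $0<c'<c<1$,

$$
\delta\ge c\log n\quad\text{implies}\quad u\le n^{1-c'}\text{ whp}.
\tag{C.2}
$$

As in Blömer, Karp, and Welzl [3], we count kernel vectors modulo 2. Their expected number for $\mathbf H_1$ is

$$
\sum_{r=0}^n\binom nr g(\delta r/n)^n,\qquad g(x)=\tfrac12(1+e^{-2x})=e^{-x}\cosh x.
$$

This decreases with $\delta$, so take $\delta=c\log n$. Fix $\gamma>0$ with $(1-\gamma)c>c'$.

If $\delta r/n\le\gamma$, then $g(\delta r/n)^n\le e^{-(1-\gamma)\delta r}$. If $r\ge(1-\gamma)n/2$, then $g(\delta r/n)\le\frac12(1+e^{-(1-\gamma)\delta})$. Each of these ranges contributes at most $\exp(n^{1-(1-\gamma)c})$.

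The remaining terms are exponentially small. For $r\le n/\sqrt\delta$, we have $\binom nr=e^{o(n)}$ and $g\le g(\gamma)<1$. For the other $r$, we have $g=\frac12+o(1)$ and $\binom nr\le(2-\gamma')^n$, with $\gamma'>0$ constant. Markov's inequality now proves (C.2), because reduction modulo 2 cannot increase the rank.

Consider vectors $\mathbf d$ near $\mathbf e_1$ with $d_1=1$. Fix a nonsingular $N_1\times N_1$ submatrix of $\mathbf H_1$. Then $\operatorname{rank}\mathbf M(\mathbf d)=N_1$ exactly when the corresponding $u\times u$ Schur complement vanishes. This is a system of $u^2$ analytic equations in $n-1$ unknowns. Every solution other than $\mathbf e_1$ is a witness.

In the complex case, (C.2) gives $u^2<n-1$ whp. The solution $\mathbf e_1$ is therefore not isolated, and a witness exists.

In the real case, (C.2) gives $u\le n^{1/3}$ whp. For suitable bases $\mathbf U,\mathbf V$ of the left and right kernels of $\mathbf H_1$, the partial derivatives of the Schur complement at $\mathbf e_1$ are $\mathbf U^T\mathbf H_i\mathbf V$, $i\ge2$. If these span $\mathbb R^{u\times u}$, the implicit function theorem gives a real witness.

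Condition on $\mathbf H_1$, reveal the other slices successively, and put $p=(\frac23+\varepsilon)(\log n)/n$. Each core entry takes any prescribed value with probability at most $e^{-p}$. Suppose the current span has codimension $a\ge1$. Its preimage under the surjection $\mathbf H\mapsto\mathbf U^T\mathbf H\mathbf V$ also has codimension $a$, so membership determines $a$ entries from the others. This is Odlyzko's argument [17], and it shows that the next slice enlarges the span with probability at least $1-e^{-ap}$.

The number of slices needed is thus dominated by a sum of independent geometric variables. Its mean is at most

$$
\sum_{1\le a\le n^{2/3}}\Big(1+\frac1{ap}\Big)\le(1-\varepsilon)n
$$

for large $n$, and its variance is $O(n^{2/3}+p^{-2})=o(n^2)$. By Chebyshev's inequality, the first $(1-\varepsilon/2)n$ slices suffice whp. $\square$
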